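# Short Proofs of Stability and Risk Bounds for Stochastic Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic regularized dual averaging (RDA) is a standard method for training sparse models. Its generalization theory, due to Lei, Wang and Yuan, rests on a stability theorem for convex and smooth losses. Their proof passes through a six-case study of soft thresholding, a recursion with product weights, and a quadratic inequality for a running maximum. We prove the theorem from one linear recursion, with no loss in the constants and for arbitrary convex regularizers. We then show that the optimal excess risk rates drawn from the theorem need no stability analysis. They follow from an optimization bound and the fact that an extra training example has a constant probability of never being sampled. This argument also removes the dimension-dependent restriction on the regularization parameters.

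**Index Terms**

Dual averaging, algorithmic stability, excess risk, sampling with replacement.

## I. Introduction

Large learning problems are usually solved by stochastic gradient methods, and sparse solutions are usually sought through an $\ell_1$-penalty. The stochastic RDA method of Xiao [17] combines the two. It accumulates past gradients and minimizes the resulting linear model together with the penalty, so its iterates can have coordinates that are exactly zero.

When RDA samples repeatedly from a fixed training set, its regret bound controls the training error. Lei, Wang and Yuan [9] took up the question of the test error. Their main theorem [9, Theorem 3] bounds the change in an iterate when one training example is replaced, for convex and smooth losses that need not be Lipschitz. From it they deduce an excess risk of order $\max\{\sqrt{L^*/n},1/n\}$, where $n$ is the sample size and $L^*$ is the smallest population risk [9, Corollary 6].

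We know of no other proof of these results. The purpose of this paper is to give short, self-contained ones.

1. We prove the stability theorem in full, including its negative term and its constants. The proof applies to all convex regularizers. It also yields the stability theorems of [9] for strongly convex losses and for nonsmooth losses.
2. We prove the excess risk rates by a separate argument that never measures the distance between two runs. It allows a constant $\ell_1$-parameter that is $n\sqrt d$ times the value allowed in [9] before the final iterations, where $d$ is the dimension.
3. We recover the general risk bound [9, Theorem 5], with one factor corrected when the RDA parameters vary in time. An example shows that a correction is needed.

**Technical contributions.** For stability, we follow the difference $v_k$ between the unnormalized gradient sums of the two runs. Its mean square satisfies a recursion $x_{k+1}\le(1+\frac1{2t})x_k+c_k$, so it is at most $2\sum_k c_k$ up to time $t$. Moreover, $v_k$ is a multiple of the difference of the iterates plus the difference of their subgradients. These two vectors have a nonnegative inner product, which produces the negative term of the theorem at once.

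For the risk, we subtract from the loss its tangent plane at the population minimizer. The resulting loss is nonnegative, and its mean is the excess risk. For any nonnegative loss, the test error after $t$ draws from $n$ examples is at most $e^{t/n}$ times the training error after $t$ draws from $n+1$ examples. Only an optimization bound then remains to be proved.

Section II discusses earlier work and Section III fixes notation. The results are stated in Section IV and proved in Section V. Section VI concludes, and the Appendix treats the remaining comparisons with [9].

## II. Related Work

**Algorithmic stability.** The stability framework of Bousquet and Elisseeff [2] was applied to stochastic gradient descent (SGD) by Hardt, Recht and Singer [5], using cocoercivity of gradients. Lei and Ying [8] introduced on-average model stability and combined it with the self-bounding property [16]. Recent applications include variance reduction and momentum [10, 11]. Our use of Young's inequality with a parameter tuned to the time horizon comes from the analysis of SGD in [8].

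**Dual averaging.** The method and its regret analysis are due to Nesterov [15] and Xiao [17]. From [9] we keep the idea of comparing accumulated gradients, and the estimate for a step on a shared example, which we rederive in one line. The refined nonexpansiveness proved for the $\ell_1$-norm in [9, Lemma 2] is an instance of the classical firm nonexpansiveness of proximal maps [1, 12]. We use its usual proof by monotonicity.

**Risk bounds without stability.** The closest precedent is due to Koren, Livni, Mansour and Sherman [7, Section 4]. They analyze $n$ steps of with-replacement SGD on Lipschitz losses by separating fresh examples from repeated ones. Our comparison of samples of sizes $n$ and $n+1$ is the coupling that Kim, Xu and Barber [6] use for predictive inference, building on out-of-bag estimation [3]. The nonnegativity of the centered loss is exploited by Carmon, Livni and Yehudayoff [4] in their study of empirical risk minimizers.

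## III. Problem Setup

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $\ell(w;z)$ be the loss of $w\in\mathbb R^d$ on an example $z$. Put
$$L(w)=\mathbb E_z\,\ell(w;z),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$
Unless stated otherwise, each $\ell(\cdot;z)$ is nonnegative, convex and $\alpha$-smooth (its gradient is $\alpha$-Lipschitz), and $L$ is finite. The norm $\|\cdot\|$ is Euclidean, and $\mathbb E$ averages over both the data and the algorithm.

A convex and $\alpha$-smooth function $f$ on $\mathbb R^d$ satisfies [14, Theorem 2.1.5]
$$\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2\alpha}\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\alpha2\|x-y\|^2.\tag{III.1}$$
Adding the left inequality to its copy with $x$ and $y$ exchanged gives *cocoercivity*:
$$\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge\alpha^{-1}\|\nabla f(x)-\nabla f(y)\|^2.\tag{III.2}$$
If $f\ge0$, the right inequality at $y=x-\nabla f(x)/\alpha$ gives *self-bounding*:
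$$\|\nabla f(x)\|^2\le2\alpha f(x).\tag{III.3}$$

### A. Stability and Generalization

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. A superscript $(i)$ marks the run on $S^{(i)}$, which shares its starting point and its random indices with the run on $S$.

For the risk bounds we assume that $L$ has a minimizer $w^*$. Write $L^*=L(w^*)$ and $\sigma^2=\mathbb E_z\|\nabla\ell(w^*;z)\|^2$, so that $\sigma^2\le2\alpha L^*$ by (III.3). The *centered loss* is
$$B(w;z)=\ell(w;z)-\ell(w^*;z)-\langle\nabla\ell(w^*;z),w-w^*\rangle,$$
and $B_S$ is its average over $S$. It is nonnegative, convex and $\alpha$-smooth in $w$. Since $\mathbb E_z\nabla\ell(w^*;z)=\nabla L(w^*)=0$, we have
$$\mathbb E_zB(w;z)=L(w)-L^*,\qquad \mathbb E\|\nabla L_S(w^*)\|^2=\sigma^2/n.\tag{III.4}$$

### B. Stochastic Regularized Dual Averaging

Fix a point $w_1$, positive numbers $\beta_0,\beta_1,\dots$, and convex regularizers $r_k:\mathbb R^d\to[0,\infty)$. Let $R_k=r_1+\dots+r_k$. The setting of [9] is $r_k=\lambda_k\|\cdot\|_1$.

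**Definition 1** (Stochastic RDA)**.** At step $k\ge1$, draw $j_k$ uniformly from $[n]=\{1,\dots,n\}$, independently of the data and the earlier draws. Set $g_k=\nabla\ell(w_k;z_{j_k})$, $u_k=g_1+\dots+g_k$, and
$$w_{k+1}=\arg\min_w\Phi_k(w),\qquad \Phi_k(w)=\langle u_k,w\rangle+R_k(w)+\frac{\beta_k}2\|w\|^2.$$

The optimality condition singles out the subgradient
$$R_k'(w_{k+1}):=-u_k-\beta_kw_{k+1}\in\partial R_k(w_{k+1}),\tag{III.5}$$
which is also the one used in [9, Eq. (V.2)]. For a fixed $i$, let
$$q_0=0,\qquad q_k=R_k'(w_{k+1})-R_k'(w_{k+1}^{(i)}),\qquad T_k^{(i)}=\mathbb E\|q_k\|^2.$$
All iterates and gradients are square integrable. This follows by induction from smoothness, (III.3), and the Lipschitz dependence of $w_{k+1}$ on $u_k$. Empty sums are zero.

## IV. Main Results

### A. Convex and Smooth Loss

For $\ell_1$-regularizers, the following statement is exactly [9, Theorem 3].

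**Theorem 1** (Stability bounds)**.** *If $\beta_k\ge\alpha$ for all $k$, then for every $t\ge1$ and $i\in[n]$,*
$$\mathbb E\|w_t-w_t^{(i)}\|^2\le\frac{2\alpha}{\beta_{t-1}^2}\sum_{k=1}^{t-2}\frac{T_k^{(i)}}{\beta_k}-\frac{T_{t-1}^{(i)}}{\beta_{t-1}^2}+\frac{16\alpha}{n\beta_{t-1}^2}\Big(1+\frac{2t}n\Big)\sum_{k=1}^{t-1}\mathbb E L_S(w_k).\tag{IV.1}$$

**Remark 1.** The proof gives the smaller constants $\sqrt e$ and $8\sqrt e$ in place of $2$ and $16$. It uses none of the later results. Table I lists the steps that it replaces.

TABLE I: The two proofs of Theorem 1

| Step | Proof in [9] | Section V-A |
|---|---|---|
| Quantity followed | Gradient averages, with product weights | Gradient sums |
| First iteration | Treated separately | Part of the recursion |
| Closing the recursion | Cauchy–Schwarz, a running maximum and a quadratic inequality | $(1+\frac1{2t})^t<2$ |
| Returning to the iterates | Six cases of soft thresholding | Monotonicity of $\partial R_k$ |

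We turn to the risk. Define
$$H_t=\sum_{k=1}^t\frac1{\beta_{k-1}},\qquad D_t=R_t(w^*)+\frac{\beta_t}2\|w^*\|^2+\alpha\|w_1\|\|w_1-w^*\|,$$
$$K_{n,t}=D_t+\Big(1+\frac tn\Big)\sigma^2H_t.$$
The last term of $D_t$ vanishes for the usual start $w_1=0$, which is used implicitly in [9, Eq. (V.14)].

**Theorem 2** (Optimization error)**.** *If $2\alpha\le\beta_0\le\beta_1\le\cdots$, then for every $t\ge1$,*
$$\sum_{k=1}^t\mathbb EL_S(w_k)\le D_t+2tL^*,\qquad \sum_{k=1}^t\mathbb EB_S(w_k)\le2K_{n,t}.$$

The next lemma converts training error into test error.

**Lemma 3** (An unsampled example)**.** *Let an algorithm $A$ draw $t$ examples uniformly with replacement from its input and return a fixed measurable function of the drawn sequence. Let $S^+=(z_1,\dots,z_{n+1})$ be an i.i.d. sample extending $S$. For every measurable $f\ge0$,*
$$\mathbb Ef(A(S);z_{n+1})\le e^{t/n}\,\mathbb E\Big[\frac1{n+1}\sum_{i=1}^{n+1}f(A(S^+);z_i)\Big].$$

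Let $\bar w_t=\sum_{k=1}^t\theta_kw_k$, where the deterministic weights $\theta_k\ge0$ sum to one. Put
$$\theta=\max_k\theta_k,\qquad b_t=\sum_{k=1}^t\frac{\theta_k}{\beta_{k-1}^2},\qquad \xi_k=\frac\alpha{\beta_k}\sum_{j=k+2}^t\frac{\theta_j}{\beta_{j-1}^2}-\frac{\theta_{k+1}}{2\beta_k^2}.$$

**Theorem 4** (Excess population risk)**.** *Under the assumptions of Theorem 2:*

(a) $\mathbb EL(\bar w_t)-L^*\le2\theta e^{t/n}K_{n,t}$.

(b) $\mathbb EL(\bar w_t)-L^*\le4\theta K_{n,t}+\alpha Q_t$, *where*
$$Q_t:=\frac2n\sum_{i=1}^n\sum_{k=1}^{t-2}\xi_kT_k^{(i)}+\frac{16\alpha b_t}n\Big(1+\frac{2t}n\Big)(D_t+2tL^*)\ge0.$$

Part (a) does not use Theorem 1, and it suffices for the optimal rates. Below, $\lesssim$ hides constants that depend only on $\alpha$, $\|w^*\|$, $\|w_1\|$ and the constants in the hypotheses.

**Corollary 5.** *Let $\rho=\max\{1,\sqrt{nL^*}\}$. Take $t\asymp n$, $\beta_k\equiv2\alpha\rho$ and $\theta_k\equiv1/t$. If $R_t(w^*)\lesssim\rho$, then*
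$$\mathbb EL(\bar w_t)-L^*\lesssim\frac\rho n=\max\Big\{\frac1n,\sqrt{\frac{L^*}n}\Big\}.$$

**Remark 2.** For $r_k=\lambda_k\|\cdot\|_1$, with $\|w^*\|_1$ treated as a constant as in [9], it suffices that $\sum_{k\le t}\lambda_k\lesssim\rho$. Both cases of [9, Corollary 6] use the same $t$, $\beta_k$ and $\theta_k$ as above. They require $\lambda_k\le\rho/(n^2\sqrt d)$, except during the last $O(\rho)$ steps, where $\lambda_k\le1$. Corollary 5 therefore contains both cases. It also covers ordinary RDA with $\lambda_k\equiv\rho/n$.

**Remark 3.** The factor $e^{t/n}$ makes part (a) suitable for a bounded number of passes. Part (b) has no such factor, but it retains the terms $T_k^{(i)}$. Appendix B deduces from it [9, Theorem 5] with $b_t$ in place of $\beta_t^{-2}$. The two factors are equal when $\beta_k$ is constant. For general nondecreasing $\beta_k$, the version with $\beta_t^{-2}$ is false.

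### B. Strongly Convex Loss and Nonsmooth Loss

The stability bound for strongly convex losses [9, Theorem 7] follows by substitution into Theorem 1. The bound for nonsmooth Lipschitz losses [9, Theorem 11] follows by changing two estimates in its proof. Appendix A obtains both with their original constants.

## V. Proofs for Convex and Smooth Problems

### A. Proofs on Stability Bounds

*Proof of Theorem 1.* For $k\ge0$ set
$$\delta_k=w_{k+1}-w_{k+1}^{(i)},\qquad h_k=g_{k+1}-g_{k+1}^{(i)},\qquad v_k=\beta_k\delta_k+q_k.$$
Then $v_0=0$, and $v_k=u_k^{(i)}-u_k$ for $k\ge1$ by (III.5). Hence $v_{k+1}=v_k-h_k$.

If $j_{k+1}\ne i$, both runs use the same example. By (III.2), the condition $\beta_k\ge\alpha$, and completion of the square,
$$\begin{aligned}\|v_{k+1}\|^2-\|v_k\|^2&=\|h_k\|^2-2\beta_k\langle\delta_k,h_k\rangle-2\langle q_k,h_k\rangle\\&\le-\frac{\beta_k}\alpha\|h_k\|^2-2\langle q_k,h_k\rangle\le\frac\alpha{\beta_k}\|q_k\|^2.\end{aligned}\tag{V.1}$$
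If $j_{k+1}=i$, Young's inequality and (III.3) give
$$\begin{aligned}\|v_{k+1}\|^2-\|v_k\|^2&\le\frac n{2t}\|v_k\|^2+\Big(1+\frac{2t}n\Big)\|h_k\|^2\\&\le\frac n{2t}\|v_k\|^2+4\alpha\Big(1+\frac{2t}n\Big)\big(\ell(w_{k+1};z_i)+\ell(w_{k+1}^{(i)};z_i')\big).\end{aligned}\tag{V.2}$$
By symmetry among the examples, each of these two losses has mean $\mathbb EL_S(w_{k+1})$. The final bounds in (V.1) and (V.2) are independent of $j_{k+1}$, which equals $i$ with probability $1/n$. Therefore
$$\mathbb E\|v_{k+1}\|^2\le\Big(1+\frac1{2t}\Big)\mathbb E\|v_k\|^2+c_k,\qquad c_k:=\frac{\alpha T_k^{(i)}}{\beta_k}+\frac{8\alpha}n\Big(1+\frac{2t}n\Big)\mathbb EL_S(w_{k+1}).$$
Subgradients of a convex function are monotone, so $\langle\delta_k,q_k\rangle\ge0$. Since $(1+\frac1{2t})^t\le\sqrt e<2$, we conclude that
$$\beta_{t-1}^2\mathbb E\|\delta_{t-1}\|^2+T_{t-1}^{(i)}\le\mathbb E\|v_{t-1}\|^2\le2\sum_{k=0}^{t-2}c_k.\tag{V.3}$$
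As $T_0^{(i)}=0$, this is (IV.1). □

### B. Proofs on Optimization Error Bounds

We follow the usual regret argument [15, 17], keeping the distance to $w^*$. We also split each gradient at the minimizer, as in [13].

*Proof of Theorem 2.* Let $m_k=\min\Phi_k$. Strong convexity gives
$$\Phi_k(w)\ge m_k+\frac{\beta_k}2\|w-w_{k+1}\|^2.\tag{V.4}$$
For $k\ge2$ we have $\Phi_k\ge\Phi_{k-1}+\langle g_k,\cdot\rangle$. Applying (V.4) to $\Phi_{k-1}$ and minimizing over $w$ yields
$$m_k\ge m_{k-1}+\langle g_k,w_k\rangle-\frac{\|g_k\|^2}{2\beta_{k-1}}.$$
Also $m_1\ge-\|g_1\|^2/(2\beta_0)$. Sum these inequalities and use (V.4) at $w=w^*$:
$$\frac{\beta_k}2\|w_{k+1}-w^*\|^2+\sum_{\tau=1}^k\Big(\langle g_\tau,w_\tau-w^*\rangle-\frac{\|g_\tau\|^2}{2\beta_{\tau-1}}\Big)\le R_k(w^*)+\frac{\beta_k}2\|w^*\|^2+\langle g_1,w_1\rangle.$$
For $k\le t$, the right side has mean at most $D_t$, because $\|\mathbb Eg_1\|=\|\nabla L(w_1)\|\le\alpha\|w_1-w^*\|$.

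Put $g_\tau^*=\nabla\ell(w^*;z_{j_\tau})$. By (III.1) and $\beta_{\tau-1}\ge2\alpha$, respectively,
$$\langle g_\tau,w_\tau-w^*\rangle\ge\ell(w_\tau;z_{j_\tau})-\ell(w^*;z_{j_\tau})+\frac{\|g_\tau-g_\tau^*\|^2}{2\alpha},$$
$$\frac{\|g_\tau\|^2}{2\beta_{\tau-1}}\le\frac{\|g_\tau-g_\tau^*\|^2}{2\alpha}+\frac{\|g_\tau^*\|^2}{\beta_{\tau-1}}.$$
Subtracting and taking expectations, we obtain for $1\le k\le t$
$$\frac{\beta_k}2\mathbb E\|w_{k+1}-w^*\|^2+\sum_{\tau=1}^k\mathbb E[L_S(w_\tau)-L_S(w^*)]\le D_t+\sigma^2H_t.\tag{V.5}$$
The first claim follows, since $\sigma^2H_t\le tL^*$.

Replacing the $\tau$-th summand of (V.5) by $\mathbb EB_S(w_\tau)$ adds $\mathbb E\langle\nabla L_S(w^*),w^*-w_\tau\rangle$. This is zero for $\tau=1$. For $\tau\ge2$, Young's inequality and (III.4) bound it by
$$\frac{\beta_{\tau-1}}{4t}\mathbb E\|w_\tau-w^*\|^2+\frac{t\sigma^2}{n\beta_{\tau-1}}.$$
Since $B_S\ge0$, the numbers $x_k=\frac{\beta_k}2\mathbb E\|w_{k+1}-w^*\|^2+\sum_{\tau\le k}\mathbb EB_S(w_\tau)$ therefore satisfy
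$$x_k\le K_{n,t}+\frac1{2t}\sum_{\tau=1}^{k-1}x_\tau\qquad(1\le k\le t).$$
By induction $x_k\le2K_{n,t}$, and $k=t$ gives the second claim. □

### C. Proofs on Excess Risk Bounds

*Proof of Lemma 3.* By symmetry, the expectation on the right equals $\mathbb Ef(A(S^+);z_{n+1})$. The event that index $n+1$ is never drawn has probability $(1+1/n)^{-t}\ge e^{-t/n}$. Given this event, the indices are i.i.d. uniform on $[n]$ and independent of the data, so $(A(S^+),z_{n+1})$ has the law of $(A(S),z_{n+1})$. The complementary event contributes a nonnegative amount. □

*Proof of Theorem 4.* Convexity and nonnegativity of $B_S$, together with Theorem 2, give
$$\mathbb EB_S(\bar w_t)\le2\theta K_{n,t}.\tag{V.6}$$

(a) Apply Lemma 3 with $f=B$ and $A(S)=\bar w_t$, keeping all parameters of RDA unchanged on $S^+$. The left side is $\mathbb EL(\bar w_t)-L^*$ by (III.4). By (V.6) for $S^+$, the right side is at most $2\theta e^{t/n}K_{n+1,t}\le2\theta e^{t/n}K_{n,t}$.

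(b) By (III.1), Young's inequality and (III.3), all applied to $B$,
$$B(w';z)\le B(w;z)+\frac{\|\nabla B(w;z)\|^2}{2\alpha}+\alpha\|w-w'\|^2\le2B(w;z)+\alpha\|w-w'\|^2.$$
Since $\bar w_t^{(i)}$ is independent of $z_i$ and has the law of $\bar w_t$, it follows that
$$\mathbb EL(\bar w_t)-L^*=\frac1n\sum_{i=1}^n\mathbb EB(\bar w_t^{(i)};z_i)\le2\mathbb EB_S(\bar w_t)+\frac\alpha n\sum_{i=1}^n\sum_{j=1}^t\theta_j\mathbb E\|w_j-w_j^{(i)}\|^2.$$
Insert Theorem 1 into the sum over $j$. The coefficient of $T_k^{(i)}$ is $2\xi_k$ for $k\le t-2$, and it is nonpositive for $k=t-1$. By Theorem 2, the remaining terms total at most $\frac{16\alpha b_t}n(1+\frac{2t}n)(D_t+2tL^*)$. Thus the last term of the display is at most $\alpha Q_t$, and in particular $Q_t\ge0$. Now use (V.6). □

*Proof of Corollary 5.* We have $D_t\lesssim\rho$ and $\sigma^2H_t\le tL^*/\rho\le(t/n)\rho$. Hence $K_{n,t}\lesssim\rho$, and Theorem 4(a) applies with $\theta=1/t$. □

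## VI. Conclusion

The stability theorem for stochastic RDA follows from cocoercivity, monotonicity and one linear recursion, and it uses no special property of the $\ell_1$-norm. For a bounded number of passes, the optimal risk rates follow directly from sampling with replacement, and they depend on the regularizers only through $R_t(w^*)$. We leave open whether such a bound holds with polynomial dependence on $t/n$.

## Appendix

### A. Stability for Strongly Convex and Nonsmooth Problems

*1) Strongly convex losses.* In [9, Theorem 7], the loss is also $\mu$-strongly convex and satisfies $\ell(w;z)\ge\frac\mu2\|w\|^2$, and $\beta_k\ge\alpha-\mu$. The algorithm is Definition 1 for the loss $\tilde\ell=\ell-\frac\mu2\|\cdot\|^2$ and the parameters $\beta_k+\mu k$.

The loss $\tilde\ell$ is convex and $(\alpha-\mu)$-smooth, and $0\le\tilde\ell\le\ell$. Theorem 1 thus gives (IV.1) with $\alpha-\mu$ in place of $\alpha$ and $\beta_k+\mu k$ in place of $\beta_k$. This is the bound of [9, Theorem 7]. If $\alpha=\mu$, use a positive smoothness constant and let it tend to zero.

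*2) Nonsmooth losses.* Suppose instead that the loss is convex and that the algorithm uses subgradients of norm at most $G$. Then $\|h_k\|\le2G$, and $\langle\delta_k,h_k\rangle\ge0$ when $j_{k+1}\ne i$. The first lines of (V.1) and (V.2) are therefore at most
$$4G^2+4G\|q_k\|\qquad\text{and}\qquad\frac n{2t}\|v_k\|^2+4G^2\Big(1+\frac{2t}n\Big),$$
respectively. So (V.3) holds with $c_k=4G\,\mathbb E\|q_k\|+4G^2+8G^2t/n^2$, and
$$\beta_{t-1}^2\mathbb E\|w_t-w_t^{(i)}\|^2+T_{t-1}^{(i)}\le8G\sum_{k=1}^{t-2}\mathbb E\|q_k\|+8G^2t+\frac{16G^2t^2}{n^2}.$$
This is [9, Theorem 11].

### B. The General Excess Risk Bound

*1) Derivation.* Take $w_1=0$, $A_t=\alpha H_t$ and $\theta_k=(1-\alpha/\beta_{k-1})/(t-A_t)$, as in [9, Theorem 5]. Then $1/(2t)\le\theta_k\le2/t$ and $\sigma^2H_t\le2A_tL^*$, so
$$4\theta K_{n,t}\le\frac{8D_t+16A_tL^*}t+\frac{16A_tL^*}n.$$
By Cauchy–Schwarz, $A_t\le2\alpha t\sum_k\theta_k/\beta_{k-1}\le2\alpha t\sqrt{b_t}$. Hence $A_t/n\le\alpha/\gamma+\alpha\gamma t^2b_t/n^2$ for every $\gamma>0$. Since $Q_t\ge0$, Theorem 4(b) gives
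$$\begin{aligned}\mathbb EL(\bar w_t)-L^*\le{}&\frac{8D_t+16A_tL^*}t+\frac{16\alpha L^*}\gamma\\&+(\alpha+\gamma)\Big[\frac2n\sum_{i=1}^n\sum_{k=1}^{t-2}\xi_kT_k^{(i)}+\frac{16\alpha b_t}n\Big(1+\frac{2t}n\Big)(D_t+3tL^*)\Big].\end{aligned}$$
This gives [9, Theorem 5] with explicit constants and with $b_t$ in place of $\beta_t^{-2}$.

*2) Failure of the factor $\beta_t^{-2}$.* Let $d=1$, $r_k=0$, $w_1=0$ and $\ell(w;z)=\frac12(w-z)^2$, with $z$ uniform on $\{-1,1\}$. Then $\alpha=1$, $w^*=0$ and $L(w)=\frac12(1+w^2)$. Take $\beta_0=\dots=\beta_{t-1}=\beta\ge2$ and $t\ge2\beta$, so that $\theta_k=1/t$.

If $\bar z$ is the sample mean, then $\mathbb E[w_k\mid S]=(1-(1-1/\beta)^{k-1})\bar z$ for $k\le t$. Jensen's inequality gives
$$\mathbb EL(\bar w_t)-L^*\ge\frac12\Big(1-\frac\beta t\Big)^2\mathbb E\bar z^2\ge\frac1{8n}.$$
The output $\bar w_t$ does not depend on $\beta_t$. Letting $\beta_t\to\infty$ and then $\gamma\to\infty$ in [9, Theorem 5] would bound its excess risk by a constant times $A_tL^*/(t-A_t)=1/(2\beta-2)$. This is impossible for fixed $n$ and large $\beta$. The issue does not affect [9, Corollary 6], where $\beta_k$ is constant.
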